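# Optimal State Augmentation for Finite-Horizon Constrained MDPs With Additive and Multiplicative Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon constrained Markov decision processes (CMDPs) whose objective and constraints combine additive and multiplicative costs. Kumar, Bhat, Kavitha and Hemachandra reduced such a problem, with $m$ multiplicative components of constant sign, to an additive CMDP with $2^m$ copies of each state. We show that $m+1$ copies suffice, for any signs, and we compute the smallest exact augmentation of every instance in polynomial time. We also determine the trade-off between the number of copies and the range of the new costs: exactly for signed factors, and up to a constant factor in the number of bits for nonnegative ones. Finally, we give an approximation scheme whose exponent is the number of states times the number of constraints. This exponent is optimal under the Exponential Time Hypothesis (ETH).

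## I. INTRODUCTION

This paper concerns CMDPs in which each cost is the expectation of a sum plus a product of stage-wise terms. Risk-sensitive costs and survival probabilities are typical products.

Reference [1] attaches to the state one random bit for each of the $m$ products. Its main theorem states that the result is an equivalent additive CMDP, over policies that ignore the bits. It then derives a bilinear program (BLP) and suggests a solution heuristic. Both formulations are linear in the horizon but exponential in $m$.

Singh and Kavitha [2] treat risk-sensitive constraints by random restarts, with asymptotic convergence but no bound on the time needed for a given accuracy. Their forward recursion, used once per product, already evaluates a policy with linearly many equations. It does not give an equivalent CMDP or a lower bound. The approximation algorithms of [3] use policies with memory, whereas the problem of [1] is posed over Markov policies.

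We strengthen the equivalence of [1] in three ways.

- We find the smallest exact augmentation for arbitrary path-dependent costs. For the costs of [1] it has at most $m+1$ copies of each state (Theorem 1), and it gives a correspondingly small BLP (Theorem 2).
- We show that $\Theta(\log(m+1)+m/L)$ extra bits are necessary and sufficient if the range of the costs may grow by a factor $L$ (Theorem 3). The construction of [1] is the endpoint $L=1$.
- We approximate the problem in time whose exponent is the size of the reduced state space, and show that this is optimal under ETH (Theorem 4).

Several of the tools are known. Theorem 1 adapts the Hankel-rank method [4] and the conversion of weighted automata into stochastic ones [5]; see [6] for a recent version for cutpoint languages. Our augmentations are a form of probabilistic reward machine [7]. The lower bounds in Theorem 3 are related to random access codes [8] and to the optimality of linear sketches for XOR streams [9]. The latter is an asymptotic statement, while we need an exact count of states. The algorithm uses standard state-space trimming [10].

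### Epidemics With Several Groups

In the lock-down model of [1], the probability that an individual escapes infection is an expected product. Suppose the objective contains one such probability and twenty population groups each have their own survival constraint. Then $m=21$, and [1] uses $2{,}097{,}152$ copies of each state. We need 22. If the range of the costs may only be tripled, 382 suffice.

## II. MODEL FORMULATION AND PROBLEM STATEMENT

The model has finite state and action spaces $\mathcal X$ and $\mathcal A$, transition law $Q$, horizon $T$ and initial state $s$. Let $\Pi_{\rm MR}$ be the set of Markov randomized policies $\pi=\{d_t\}_{t=0}^{T-1}$.

A *node* is a pair $n=(t,x)$ reachable from the root $o=(0,s)$. An *edge* $e=(t,x,a,x')$, with $Q(x'|x,a)>0$, leads from $(t,x)$ to $(t+1,x')$. A *path* $\omega=e_0\cdots e_{T-1}$ runs from $o$ to time $T$. Let $U_n$ be the set of edge sequences from $o$ to $n$, and $V_n$ the set of those from $n$ to time $T$.

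Given path costs $C_0,\dots,C_K$, put $w_i^\pi=\mathbb E_s^\pi[C_i(\omega)]$. The problem is

$$\min_{\pi\in\Pi_{\rm MR}} w_0^\pi\quad\text{subject to}\quad w_i^\pi\le b_i,\quad 1\le i\le K. \tag{$P$}$$

The costs of [1] have the form

$$C_i(\omega)=\sum_{t}r_i(e_t)+\alpha_iF_i(\omega), \tag{1}$$

where $F_i$ of any edge sequence is the product of the factors $f_i(e)$ along it. Let $m$ be the number of nonzero $\alpha_i$. We make no sign assumption on the factors.

### A. Comparison and Special Cases

- Taking $\alpha_i=0$ gives the standard CMDP.
- Exponential factors give risk-sensitive costs.
- Factors in $\{0,1\}$ give the probability of avoiding a set of states.
- Factors that change sign, and costs such as higher moments of a total cost, are outside [1] but are covered by Theorem 1(a).

## III. EQUIVALENT CMDP AND MAIN RESULTS

### A. Equivalent CMDP

An *augmentation* consists of:

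- a finite set of *labels* $\mathcal Z_n$ at each node;
- an initial law $\nu$ on $\mathcal Z_o$;
- for each edge $e$ from $n$ to $n'$, a stochastic matrix $R_e$ from $\mathcal Z_n$ to $\mathcal Z_{n'}$ and real costs $c_{e,i}(z,z')$.

The augmented process has transition law and additive costs

$$\bar Q_t(x',z'|x,z,a)=Q(x'|x,a)R_e(z,z'),\qquad G_i=\sum_t c_{e_t,i}(Z_t,Z_{t+1}).$$

As in [1], we use only the Markov policies that ignore the label, and we identify them with $\Pi_{\rm MR}$. The augmented problem is

$$\min_{\pi\in\Pi_{\rm MR}}\mathbb E^\pi[G_0]\quad\text{subject to}\quad \mathbb E^\pi[G_i]\le b_i,\quad 1\le i\le K. \tag{$\bar P$}$$

Under such a policy the path $\omega$ has its original law. Given $\omega$, the labels form a Markov chain with data $\nu,R_{e_0},R_{e_1},\dots$. Write $\mathbb E_\omega$ for its expectation. The augmentation is *exact* if

$$\mathbb E_\omega[G_i]=C_i(\omega)\quad\text{for all }\omega\text{ and }i.$$

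Exactness gives $\mathbb E^\pi[G_i]=w_i^\pi$ for every $\pi$. Hence $(P)$ and $(\bar P)$ have the same feasible policies, value and optimizers.

Conversely, when $|\mathcal X|=1$, every path is produced by a deterministic policy. Equality of the costs for all policies then forces exactness. Our worst-case lower bounds on labels use a single state, so they hold under this weaker requirement too.

### B. Main Results

For each node define a space of real functions on $U_n$:

$$H_n=\operatorname{span}\Big(\{1\}\cup\{u\mapsto C_i(uv)-C_i(uv') : v,v'\in V_n,\ 0\le i\le K\}\Big).$$

Put $h_n=\dim H_n$. This measures how much the past affects comparisons between futures.

**Theorem 1 [Smallest equivalent CMDP].**

(a) For arbitrary path costs, every exact augmentation has $|\mathcal Z_n|\ge h_n$ at every node. Some exact augmentation has $|\mathcal Z_n|=h_n$ at all nodes simultaneously.

(b) For the costs (1), $h_n\le m+1$. For every $m$, equality occurs in an instance with one state and two actions. For rational data, a smallest exact augmentation can be computed in polynomial time.

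For example, a polynomial of degree $k\ge1$ in an additive total has $h_n\le k$. A second moment therefore needs only two labels.

Next, put $\bar r_{t,i}(x,z,a)=\sum_{x',z'}\bar Q_t(x',z'|x,z,a)\,c_{e,i}(z,z')$ and

$$\Phi_i(d,\mu)=\sum_{t<T}\sum_{x,z,a}\bar r_{t,i}(x,z,a)\,d_t(a|x)\,\mu_t(x,z).$$

Consider the following program in the variables $d_t$ and $\mu_t$, $0\le t<T$:

$$\begin{aligned}
\min\ &\Phi_0(d,\mu)\\
\text{subject to }\ &\Phi_i(d,\mu)\le b_i\quad(1\le i\le K),\\
&d_t(a|x)\ge0,\qquad \textstyle\sum_a d_t(a|x)=1,\qquad \mu_0(s,z)=\nu(z),\\
&\mu_{t+1}(x',z')=\textstyle\sum_{x,z,a}\bar Q_t(x',z'|x,z,a)\,d_t(a|x)\,\mu_t(x,z).
\end{aligned}\tag{BLP}$$

**Theorem 2 [Solution using BLP].** For any exact augmentation, (BLP) has the same value as $(P)$, and the $d$-parts of its optimizers are exactly the optimal policies. For the costs (1), it needs at most $T|\mathcal X|(|\mathcal A|+m+1)$ variables.

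*Remark.* This also repairs a degenerate case. The BLP of [1] ties each label to the all-ones label, so its bilinear constraints are void when that label has no mass.

For example, take one state, $T=2$, $K=1$, $\alpha_0=\alpha_1=1$, and $f_1=r_1=b_1=0$. At time 0 let $(r_0,f_0)=(0,\frac12)$. At time 1 offer two actions, with $(r_0,f_0)=(\frac12,0)$ and $(0,1)$. Every policy costs $\frac12$. The BLP of [1] attains $\frac14$ by choosing the first action exactly when the objective's bit is 1.

A small augmentation may have large costs, which matters when the process is simulated. To measure this, let $I$ be $[0,1]$ or $[-1,1]$, with length $|I|$. Consider $m$ costs $F_1,\dots,F_m$ with factors in $I$. After rescaling, the additive terms and coefficients in (1) can be restored without new labels.

A *run* is a path together with a label sequence of positive probability along it. An augmentation has *inflation at most $L$* if, for each $j$, the values of $G_j$ over all runs lie in an interval of length $L|I|$. Let $N_I(m,L)$ be the least $N$ such that every instance, of any horizon, has an exact augmentation with inflation at most $L$ and at most $N$ labels per node.

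**Theorem 3 [Size versus range].** Let $L$ be an integer with $1\le L\le m$, and write $m=qL+\rho$ with $0\le\rho<L$.

(a) For signed factors,
$$N_{[-1,1]}(m,L)=(L+\rho)\,2^q.$$

(b) For nonnegative factors,
$$\max\{m+1,\ e^{m/(8L)}\}\le N_{[0,1]}(m,L)\le (L+\rho)\,2^q-L+1.$$
Moreover, $N_{[0,1]}(m,1)=2^m$ and $N_{[0,1]}(m,m)=m+1$.

In both cases $\log N_I(m,L)=\Theta(\log(m+1)+m/L)$.

In particular, $N_{[-1,1]}(m,L)=L\,2^{m/L}$ when $L$ divides $m$.

## IV. ALGORITHM

Consider the costs (1), with $K\ge1$ and rational data scaled so that $|r_i|,|f_i|,|\alpha_i|\le1$. Let $\ell$ be the input length, with costs listed epoch by epoch. Let $1/\varepsilon$ be a positive integer.

An algorithm *$\varepsilon$-solves* $(P)$ if it either correctly reports infeasibility or returns $\pi\in\Pi_{\rm MR}$ such that

$$w_i^\pi\le b_i+\varepsilon\quad(1\le i\le K),\qquad w_0^\pi\le\operatorname{val}(P)+\varepsilon.$$

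Here the value of an infeasible problem is $+\infty$.

We use the augmentation of Theorem 3(a) for all $K+1$ products, with $L=K+1$. It has at most $D=2(K+1)|\mathcal X|$ states per epoch, and its stage costs are at most $K+2$ in absolute value. Put

$$\Lambda=(K+2)\,T^2\,(D+K+1)/\varepsilon.$$

Let $\mathcal D$ be the set of decision rules that use at most $K+1$ actions in each state, with probabilities that are multiples of $1/\Lambda$. The *signature* of a policy for the first $t$ epochs is $(\mu_t,\kappa_t)$. Here $\mu_t$ is the law of $(X_t,Z_t)$, and $\kappa_t\in\mathbb R^{K+1}$ is the vector of expected costs so far.

**Algorithm 1.**

1. Start with a list containing only the empty policy.
2. For $t=0,\dots,T-1$, extend every listed policy by every rule in $\mathcal D$. Keep one extension from each occupied cell of the grid of side $1/\Lambda$ in signature space.
3. Among the final policies with $\kappa_{T,i}\le b_i+\varepsilon$ for all $i\ge1$, return one with least $\kappa_{T,0}$. If there is none, report infeasibility.

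**Theorem 4 [Optimal exponent].**

(a) Algorithm 1 $\varepsilon$-solves $(P)$ in time $(\ell/\varepsilon)^{O(|\mathcal X|K)}$.

(b) Under ETH, no algorithm $\varepsilon$-solves $(P)$ in time $g(|\mathcal X|,K)\,(\ell/\varepsilon)^{o(|\mathcal X|K)}$ for a computable $g$. This holds even with factors in $[0,1]$, no additive costs and uncontrolled transitions. It also holds under any one of the restrictions $K=4$, $|\mathcal X|=4$, or $K=4(|\mathcal X|-3)$.

### Complexity comparison

| | Reference [1] | This paper |
|---|---|---|
| Factors | constant sign | any sign |
| Labels per node | $2^m$ | $h_n\le m+1$, optimal |
| BLP variables | $\Theta(2^mT\lvert\mathcal X\rvert\lvert\mathcal A\rvert)$ | at most $T\lvert\mathcal X\rvert(\lvert\mathcal A\rvert+m+1)$ |
| Algorithm | no proved guarantee | $\varepsilon$-solution, ETH-optimal exponent |

## V. PROOF OF THEOREMS

We prove Theorems 1 and 2 and the upper bounds of Theorem 3 here. The remaining proofs are in the Appendix.

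**Proof of Theorem 1(a).** *Lower bound.* Fix an exact augmentation and a node $n$. For $u\in U_n$, let $p_u$ be the law of the label after $u$, and let $a_i(u)$ be the expected cost along $u$. For $v\in V_n$, let $J_i(z,v)$ be the expected cost along $v$ starting from label $z$. Exactness gives

$$C_i(uv)=a_i(u)+\sum_z p_u(z)J_i(z,v).$$

The term $a_i(u)$ cancels in $C_i(uv)-C_i(uv')$, and $1=\sum_zp_u(z)$. So $H_n$ lies in the span of the $|\mathcal Z_n|$ functions $u\mapsto p_u(z)$.

*Construction.* Choose $\phi_n:U_n\to\mathbb R^{h_n-1}$ whose coordinates, together with $1$, form a basis of $H_n$. Fix a reference suffix $v_n\in V_n$, which is empty at time $T$.

Let $e$ lead from $n$ to $n'$. If $\theta\in H_{n'}$, then $u\mapsto\theta(ue)$ lies in $H_n$, because this is true of each generator. Also, $ev_{n'}$ and $v_n$ both lie in $V_n$. Hence there are affine maps $A_e$ and $\psi_{e,i}$ such that, for all $u\in U_n$,

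$$\phi_{n'}(ue)=A_e(\phi_n(u)),\qquad C_i(uev_{n'})-C_i(uv_n)=\psi_{e,i}(\phi_n(u)). \tag{2}$$

Let $h=\max_nh_n$. Choose an integer $\sigma\ge1$ that is at least $2h$ times every absolute row sum of the maps $A_e$, constant terms included. For $n=(t,x)$ and $k=h_n-1$, define the simplex

$$\Delta_n=\Big\{y\in\mathbb R^k:\ y_j\ge-\sigma^t\text{ for all }j,\ \ \sum_jy_j\le k\sigma^t\Big\}.$$

It is a point if $k=0$. It contains the centered cube of radius $\sigma^t$ and lies in the centered cube of radius $2h\sigma^t$. Therefore $A_e(\Delta_n)\subseteq\Delta_{n'}$.

Let $\mathcal Z_n$ be the $h_n$ vertices of $\Delta_n$. Let $R_e(z,\cdot)$ be the barycentric coordinates of $A_e(z)$ in $\Delta_{n'}$. The root has a single label, since $h_o=1$. Put $c_{e,i}(z,z')=\psi_{e,i}(z)$, and add the constant $C_i(v_o)$ on edges leaving the root.

Fix a path $\omega$ with nodes $n_t$ and prefixes $u_t$. Since $\mathbb E_\omega[Z_{t+1}|Z_t]=A_{e_t}(Z_t)$, induction and (2) give $\mathbb E_\omega[Z_t]=\phi_{n_t}(u_t)$. The maps $\psi_{e,i}$ are affine, so

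$$\mathbb E_\omega[G_i]=C_i(v_o)+\sum_{t<T}\big[C_i(u_{t+1}v_{n_{t+1}})-C_i(u_tv_{n_t})\big]=C_i(\omega).\qquad\blacksquare$$

**Proof of Theorem 1(b).** For the costs (1),

$$C_i(uv)-C_i(uv')=\alpha_iF_i(u)\,[F_i(v)-F_i(v')]+\text{a term independent of }u.$$

Therefore

$$H_n=\operatorname{span}\big(\{1\}\cup\{F_i|_{U_n}:\alpha_i\ne0,\ F_i\text{ is not constant on }V_n\}\big). \tag{3}$$

This gives $h_n\le m+1$. Proposition 1 in the Appendix gives an instance with equality.

For the computation, a backward pass stores two distinct values of $F_i$ on $V_n$, or the only value if there is just one. This identifies the generators in (3).

A forward pass stores a set $U_n^*\subseteq U_n$ of at most $m+1$ prefixes. These are chosen so that their vectors $(1,(F_i(u))_{\alpha_i\ne0})$ span the vectors of all prefixes in $U_n$. Appending an edge acts linearly on these vectors. So $U_n^*$ can be selected by Gaussian elimination from the one-edge extensions of stored prefixes.

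A linear combination of $1$ and these $F_i$ vanishes on $U_n$ if and only if it vanishes on $U_n^*$. We can therefore choose $\phi_n$ from the generators in (3), and solve (2), using $U_n^*$ alone. These linear systems have polynomial size. Their entries are built from sums and products along single paths, so they have polynomial bit length. The same then holds for $A_e$, $\psi_{e,i}$, $\sigma^T$ and the barycentric coordinates. $\blacksquare$

**Proof of Theorem 2.** The constraints on $d$ say that it is a policy. Given $d$, the remaining equalities determine $\mu$, and by induction $\mu_t$ is the law of $(X_t,Z_t)$. Hence $\Phi_i(d,\mu)=\mathbb E^d[G_i]=w_i^d$. The count of variables follows from Theorem 1. $\blacksquare$

**Proof of the upper bounds in Theorem 3.** Partition $\{1,\dots,m\}$ into $L-\rho$ blocks of size $q$ and $\rho$ blocks of size $q+1$. The initial label is the indicator vector of a uniformly chosen block.

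Along an edge $e$, multiply coordinate $j$ of the label by an independent random endpoint of $I$ with mean $f_j(e)$. On the last edge, charge $G_j=LZ_{T,j}$. Then $\mathbb E_\omega[Z_{T,j}]=F_j(\omega)/L$ and $G_j\in L\cdot I$. So the augmentation is exact and has inflation at most $L$.

For $I=[-1,1]$, a label is a sign vector on one block. There are $(L-\rho)2^q+\rho2^{q+1}=(L+\rho)2^q$ of these. For $I=[0,1]$, a label is a binary vector supported in one block. The zero vector is shared by all blocks, which saves $L-1$ labels. $\blacksquare$

## CONCLUSIONS

The $2^m$ labels of [1] are necessary in the worst case if the range of the costs must be preserved. Otherwise $m+1$ labels suffice, and the exact minimum of each instance is efficiently computable. Under ETH, the size of the reduced state space is also the right exponent for approximating $(P)$. The equivalent CMDP still restricts the policies, so its BLP is in general nonconvex. We have not determined the constant in the exponent of $N_{[0,1]}(m,L)$ for $1<L<m$.

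## VI. APPENDIX

We begin with two lemmas. The second is the standard level-one inequality. The symbol $\circ$ denotes the coordinatewise product, and $\|\cdot\|$ is the Euclidean norm.

**Lemma 1.** Suppose the inflation is at most $L$, and label $z$ occurs at node $n$ on some run. Then, for each $j$, the costs of all continuations from $(n,z)$ lie in an interval of length $L|I|$.

**Proof.** Append each continuation to one fixed initial segment that reaches $(n,z)$. Each result is a run. $\blacksquare$

**Lemma 2.** Let $\xi$ be uniform on $\{-1,1\}^m$, and let the random variable $W$ take at most $N$ values. Then $\mathbb E\|\mathbb E[\xi|W]\|^2\le2\ln N$.

**Proof.** Let $p=\mathbb P(W=w)>0$ and $y=\mathbb E[\xi|W=w]$. Jensen's inequality and $\cosh t\le e^{t^2/2}$ give

$$e^{\|y\|^2}\le\mathbb E[e^{\langle y,\xi\rangle}|W=w]\le e^{\|y\|^2/2}/p.$$

Thus $\|y\|^2\le2\ln(1/p)$. Average over $w$, and use that the entropy of $W$ is at most $\ln N$. $\blacksquare$

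The next proposition gives the lower bounds in Theorem 3(b) and the equality in Theorem 1(b).

**Proposition 1.** There is an instance with one state, two actions, $T=2m+1$ and factors in $\{0,1\}$ with the following properties.

(i) At time $m$, $h_n=m+1$.

(ii) An exact augmentation of inflation at most 1 has at least $2^m$ labels at some node.

(iii) An exact augmentation of inflation at most $L$ has at least $e^{m/(8L)}$ labels at some node.

**Proof.** The actions are $\pm1$. Write the action sequence as $(\xi,\zeta,\eta)$, with $\xi,\zeta\in\{-1,1\}^m$ and $\eta\in\{-1,1\}$. Choose the factors so that

$$F_j=\frac{1+\xi_j}{2}\cdot\frac{1+\zeta_j}{2}\cdot\frac{1+\eta}{2}.$$

(i) This follows from (3), since $1$ and the functions $(1+\xi_j)/2$ are linearly independent.

(ii) The values of $G_j$ lie in an interval of length 1, and their means along paths include both 0 and 1. So the interval is $[0,1]$, and $G_j=F_j$ on every run.

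Suppose label $z$ can occur at time $m$ after $\xi$. Fix one continuation from $z$ with all actions $+1$ and one with all actions $-1$. Their $j$-th costs differ by $(1+\xi_j)/2$. Hence $z$ determines $\xi$, and there are at least $2^m$ labels.

(iii) Suppose there are at most $N$ labels per node. Choose all actions independently and uniformly. Put $W=Z_m$ and $W'=Z_{2m}$. By exactness,

$$\mathbb E[G_j\xi_j\zeta_j\eta]=\mathbb E[F_j\xi_j\zeta_j\eta]=1/8.$$

Everything before the last epoch is independent of $\eta$, so only the last stage cost $G_j''$ contributes. Let $k_j=\mathbb E[G_j''\eta|W']$. Given $W'$, the sign $\eta$ has mean zero. Subtracting the midpoint of the interval in Lemma 1 therefore gives $|k_j|\le L/2$. By the Markov property, $1/8=\mathbb E[\xi_j\zeta_jk_j]$.

Given $W$, the vector $\xi$ is independent of $(\zeta,W')$. Hence

$$\mathbb E[\xi_j\zeta_j|W,W']=\beta_j\gamma_j,\qquad\text{where }\beta=\mathbb E[\xi|W],\quad\gamma=\mathbb E[\zeta|W,W'].$$

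Lemma 2 gives $\mathbb E\|\beta\|^2\le2\ln N$. Since $\zeta$ is uniform given $W$, the same lemma applied conditionally gives $\mathbb E\|\gamma\|^2\le2\ln N$. Summing over $j$ and using Cauchy–Schwarz,

$$\frac m8\le\frac L2\,\mathbb E\sum_j|\beta_j\gamma_j|\le L\ln N.\qquad\blacksquare$$

**Proof of the lower bound in Theorem 3(a).** Let $N=N_{[-1,1]}(m,L)$. For $\tau\ge1$, consider an instance with one state, actions $\pm1$, and $\tau+1$ rounds of $m$ epochs. The $j$-th action of each round multiplies $F_j$ and leaves the other products unchanged.

Take an exact augmentation with at most $N$ labels per node and inflation at most $L$. Choose all actions independently and uniformly. Let $\xi^k$ be the action vector of round $k$, and put

$$Y_k=\xi^1\circ\cdots\circ\xi^k,\qquad W_k=Z_{km},\qquad B_k=\mathbb E[Y_k|W_k]\in[-1,1]^m,$$

with $Y_0=(1,\dots,1)$.

*Step 1: $\mathbb E|B_{k,j}|\ge1/L$ for all $k\le\tau$ and all $j$.* Let $\chi=\prod_{l>k}\xi_j^l$, so that $F_j=Y_{k,j}\chi$. Exactness gives $\mathbb E[G_jY_{k,j}\chi]=1$.

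The sign $\chi$ has mean zero and is independent of the first $k$ rounds. So only the cost $G_j''$ paid after round $k$ contributes. Given $W_k$, the pair $(G_j'',\chi)$ is independent of $Y_k$. Therefore

$$1=\mathbb E\big[B_{k,j}\,\mathbb E[G_j''\chi|W_k]\big]\le L\,\mathbb E|B_{k,j}|.$$

The inequality follows from Lemma 1, again by subtracting the midpoint.

*Step 2: a symmetric limit.* Given $W_k$, the vector $Y_k$ is independent of $(\xi^{k+1},W_{k+1})$. Hence $B_{k+1}=\mathbb E[B_k\circ\xi^{k+1}|W_{k+1}]$, and

$$\mathbb E\|B_{k+1}-B_k\circ\xi^{k+1}\|^2=\mathbb E\|B_k\|^2-\mathbb E\|B_{k+1}\|^2.$$

The right sides telescope to at most $m$. So the left side is at most $m/\tau$ for some $k<\tau$. For this $k$, let $\lambda_\tau$ be the law of $B_{k+1}$, and let $\lambda'_\tau$ be the law of $B_k\circ\xi^{k+1}$.

The law $\lambda_\tau$ has at most $N$ atoms. The law $\lambda'_\tau$ is invariant under all changes of coordinate signs, because $\xi^{k+1}$ is uniform and independent of $B_k$.

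Let $\tau\to\infty$ along a subsequence on which the atoms and weights of $\lambda_\tau$ converge. The limit $\lambda$ is also the weak limit of $\lambda'_\tau$. Thus $\lambda$ has at most $N$ atoms and is invariant under sign changes. By Step 1, $\int|y_j|\,d\lambda\ge1/L$ for each $j$.

*Step 3: counting atoms.* The support of $\lambda$ is a disjoint union of orbits under sign changes. The points of an orbit $O$ share a set $S_O$ of nonzero coordinates, and $|O|=2^{|S_O|}$. Step 2 gives

$$\sum_{O:\,j\in S_O}\lambda(O)\ge1/L\quad\text{for each }j.$$

Let $s_j$ be the largest size of a set $S_O$ containing $j$. Then $\sum_{j\in S_O}1/s_j\le1$ for each orbit, so

$$\frac1L\sum_j\frac1{s_j}\le\sum_O\lambda(O)\sum_{j\in S_O}\frac1{s_j}\le1.$$

Assign each $j$ to an orbit that attains $s_j$. An orbit $O$ receives at most $|S_O|$ indices, so $N\ge\sum_j2^{s_j}/s_j$. Finally, $2^k\ge2^q(k-q+1)$ for every integer $k$, and $q\ge1$. Hence

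$$N\ge2^q\Big(m-(q-1)\sum_j\frac1{s_j}\Big)\ge2^q\big(m-(q-1)L\big)=(L+\rho)2^q.$$

This proves (a). The estimate on $\log N_I$ follows from (a), (b) and the inequalities

$$\max\{2m,\,2^{m/L-1}\}\le(L+\rho)2^q\le2m\,2^{m/L}.\qquad\blacksquare$$

**Proof of Theorem 4(a).** By exactness, $\kappa_{T,i}=w_i^\pi$. So any returned policy meets the relaxed constraints.

Suppose $(P)$ is feasible. An optimal policy exists by compactness. If we fix its decisions at all nodes but one, the remaining problem is a linear program on a simplex with $K$ further inequalities. It has an optimal vertex with at most $K+1$ positive entries. Treating the nodes in turn gives an optimal policy $\{d_t^*\}$ that uses at most $K+1$ actions at each node.

Round its probabilities up or down, preserving their sums. This gives rules $\hat d_t\in\mathcal D$ with

$$\|\hat d_t(\cdot|x)-d_t^*(\cdot|x)\|_1\le(K+1)/\Lambda.$$

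Let $(\mu_t^*,\kappa_t^*)$ be the signatures of the optimal policy, and put $\delta=(D+K+1)/\Lambda$. We claim that, for each $t$, the list contains a policy with

$$\|\mu_t-\mu_t^*\|_1\le t\delta,\qquad\|\kappa_t-\kappa_t^*\|_\infty\le(K+2)\,\delta\,t(t+1)/2.$$

This is clear for $t=0$. Given such a policy, extend it by $\hat d_t$. The two laws of $(X_t,Z_t,A_t)$ then differ by at most $t\delta+(K+1)/\Lambda$ in $\ell_1$. The transition kernel does not increase this distance. The expected stage costs differ by at most $K+2$ times it.

Passing to the policy kept in the same cell adds at most $D/\Lambda$ to the first error and $1/\Lambda$ to the second. This proves the claim for $t+1$.

At time $T$ the cost error is at most $(K+2)T^2\delta=\varepsilon$. So Step 3 of the algorithm returns a policy as required.

Each list has at most $(\Lambda+1)^D(2(K+2)T\Lambda+1)^{K+1}$ members, and $|\mathcal D|\le(|\mathcal A|(\Lambda+1))^{(K+1)|\mathcal X|}$. All signatures have polynomial bit length. The time bound follows. $\blacksquare$

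**Proof of Theorem 4(b).** We use the following result [11]: under ETH, the existence of a $k$-clique in a graph with $q$ vertices cannot be decided in time $g(k)q^{o(k)}$ for any computable $g$.

Take a simple graph on $\{1,\dots,q\}$ with at least one edge, and let $k=p_1p_2\ge2$. A *slot* is a pair $(x,j)$ with $1\le x\le p_1$ and $1\le j\le p_2$. Each slot will store one vertex.

*The model.* The actions are the ordered pairs $(a_1,a_2)$ of adjacent vertices. The states are $s$, the *tracks* $1,\dots,p_1$, a test state $\star$ and a sink. Put $T=p_2+\binom k2+2$.

From $s$, the process moves to a uniformly chosen track. From a track, it moves to $\star$ with probability $1/T$ and otherwise stays. From $\star$, it moves to the absorbing sink.

The epochs $p_2+1,\dots,T-2$ are *tests*, one for each unordered pair of distinct slots. Write the pair of test $t$ as $(\sigma_1(t),\sigma_2(t))$.

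The objective is zero. There are $K=4p_2$ constraint costs $F_{j,\beta,\pm}$, where $j\le p_2$ and $\beta\in\{1,2\}$. All factors equal 1, with the following exceptions.

1. At epoch $j\in\{1,\dots,p_2\}$, staying in a track multiplies $F_{j,\beta,+}$ by $a_1/q$ and $F_{j,\beta,-}$ by $1/a_1$, for both $\beta$. Leaving the track multiplies every product by 0.
2. At test $t$, leaving track $x$ multiplies $F_{j,\beta,\pm}$ by 0 unless $(x,j)=\sigma_\beta(t)$.
3. In state $\star$, each $F_{j,\beta,+}$ is multiplied by $1/a_\beta$, and each $F_{j,\beta,-}$ by $a_\beta/q$.
4. At epoch $T-1$, every transition from a track multiplies every product by 0.

*The costs.* A deterministic Markov policy stores a vertex $v_{(x,j)}$ in each slot, namely the first entry of its action in track $x$ at epoch $j$. It answers test $t$ with its action $a^t$ in state $\star$ at epoch $t+1$.

The probability of moving from a given track to $\star$ at test $t$ is

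$$P_t=\frac{(1-1/T)^{t-1}}{p_1T}\ge\frac1{3p_1T}.$$

Therefore

$$w_{j,\beta,\pm}=\sum_t\frac{P_t}{q}\Big(\frac{v_{\sigma_\beta(t)}}{a_\beta^t}\Big)^{\pm1},$$

where the sum is over the tests for which $\sigma_\beta(t)$ has second coordinate $j$. Let $b_{j,\beta,\pm}$ be the same sum with every ratio replaced by 1.

*Correctness.* If there is a $k$-clique, store its vertices in the slots and answer each test with the corresponding edge. Every ratio is then 1, so $(P)$ is feasible.

Suppose there is no $k$-clique. Then some ratio differs from 1, since otherwise the stored vertices would be pairwise adjacent. For $v,a\in\{1,\dots,q\}$,

$$\frac va+\frac av-2=\frac{(v-a)^2}{va}.$$

This is nonnegative, and it is at least $q^{-2}$ when $v\ne a$. So every deterministic Markov policy satisfies

$$\sum_{j,\beta,\pm}(w_{j,\beta,\pm}-b_{j,\beta,\pm})\ge\frac1{3p_1Tq^3}.$$

A policy in $\Pi_{\rm MR}$ is a mixture of deterministic Markov policies, because its actions at all nodes can be drawn in advance. It therefore satisfies the same inequality. Hence it violates some constraint by more than $\varepsilon=1/(6Kp_1Tq^3)$.

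Thus $\varepsilon$-solving this instance decides whether a $k$-clique exists. The quantities $\ell$ and $1/\varepsilon$ are polynomial in $q$ and $k$, and

$$|\mathcal X|K=4p_2(p_1+3)\le16k.$$

An algorithm with the stated running time would contradict [11]. The three restrictions correspond to $p_2=1$, $p_1=1$ and $p_1=p_2$. In the last case, first add universal vertices to raise $k$ to the next perfect square. $\blacksquare$

## REFERENCES

[1] U. Kumar M, S. P. Bhat, V. Kavitha and N. Hemachandra, "Finite-horizon constrained MDPs with both additive and multiplicative utilities," arXiv preprint, March 2023.

[2] V. Singh and V. Kavitha, "Fixed-point equations solving risk-sensitive MDP with constraint," arXiv:2210.02686.

[3] J. McMahan, "Polynomial-time approximability of constrained reinforcement learning," *ICML*, 2025.

[4] J. W. Carlyle and A. Paz, "Realizations by stochastic finite automata," *J. Comput. Syst. Sci.*, vol. 5, 1971.

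[5] P. Turakainen, "Generalized automata and stochastic languages," *Proc. Amer. Math. Soc.*, vol. 21, 1969.

[6] Z. Chen, "Behavioral memory under symmetry in one-way quantum automata," arXiv:2609.01451.

[7] T. Dohmen, N. Topper, G. Atia, A. Beckus, A. Trivedi and A. Velasquez, "Inferring probabilistic reward machines from non-Markovian reward processes for reinforcement learning," arXiv:2107.04633.

[8] A. Ambainis, A. Nayak, A. Ta-Shma and U. Vazirani, "Dense quantum coding and quantum finite automata," *J. ACM*, vol. 49, 2002.

[9] K. Hosseini, S. Lovett and G. Yaroslavtsev, "Optimality of linear sketching under modular updates," arXiv:1809.09063.

[10] O. H. Ibarra and C. E. Kim, "Fast approximation algorithms for the knapsack and sum of subset problems," *J. ACM*, vol. 22, 1975.

[11] J. Chen, X. Huang, I. A. Kanj and G. Xia, "Strong computational lower bounds via parameterized complexity," *J. Comput. Syst. Sci.*, vol. 72, 2006.
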